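# HOW MANY SIGNALS CAN A LINEAR AGGREGATE OF MINIMAX SPECTRAL ESTIMATES USE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log spectrum of smoothness $\alpha>1/2$ is estimated from each of $M$ independent signals, in the log periodogram regression model with $n$ frequencies. The estimates are then combined linearly. Suppose that they all come from one rule, which is rate optimal for a single signal and has Lipschitz constant $L$. Let $d=n^{1/(2\alpha+1)}$. For $M\le cd$ and $2\le L\le c\sqrt d/\log(2M)$, we show that no choice of weights, even one that uses the true spectrum, has worst-case risk of smaller order than
$$\{n(1+ML^2/d)\}^{-2\alpha/(2\alpha+1)}.$$
We construct rules for which the least squares aggregate of Bunea, Ombao and Auguste attains this bound. Thus $M$ signals are worth $1+ML^2/d$ signals, and a rule with bounded $L$ gains nothing in rate. For $Cd\le M\le n^{1/(2\alpha)}$, however, a nonlinear rule with $L=2$ makes the same aggregate attain the pooled rate $(nM)^{-2\alpha/(2\alpha+1)}$. For linear rules and $M\le n^{1/(2\alpha)}$ the best rate is $(d+M)^{-2\alpha}$.

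Curve aggregation; Lower bounds; Minimax estimation; Log periodogram; Stability; Degrees of freedom.

## 1. Introduction

Suppose that $M$ independent recordings of one stationary process are available, and that we wish to estimate its log spectrum. Following Bunea, Ombao and Auguste (2006), henceforth BOA, we describe the bias-corrected log periodograms at $n$ Fourier frequencies by
$$Y^{(m)}=f+\varepsilon^{(m)}\in\mathbb R^n,\qquad m=1,\dots,M. \tag{1.1}$$
The errors $\varepsilon^{(m)}_k$ are independent copies of $\log W+\gamma$, where $W$ is standard exponential and $\gamma$ is Euler's constant. They have mean zero and variance $\sigma^2=\pi^2/6$. We treat (1.1) as exact. For a smoothness index $\alpha$ we write
$$\beta=\frac{2\alpha}{2\alpha+1},\qquad d=n^{1/(2\alpha+1)}.$$
Thus $n^{-\beta}$ is the minimax rate for one signal, and $d$ is the corresponding effective number of parameters.

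BOA compute an estimate from each signal and combine the estimates by least squares. Their Corollary 2.2 states that, for fixed $M$, the aggregate attains the rate $n^{-\beta}$ whenever two of its inputs do. The ensemble as a whole supports the faster rate $(nM)^{-\beta}$, and their simulations hint that least squares recovers part of the difference. With $n=512$ and uncorrupted signals, passing from $M=8$ to $M=20$ lowers the mean squared error of their aggregate from $0.0128$ to $0.0054$. That of the arithmetic average only falls from $0.0206$ to $0.0164$.

We ask how far the rate $n^{-\beta}$ can be improved when every signal is processed by the same rate optimal rule. The answer depends on the stability of the rule and on whether $M$ is below or above $d$.

The theory of aggregation is mainly concerned with the remainder term in an oracle inequality. See Tsybakov (2003) and Bunea, Tsybakov and Wegkamp (2007) for fixed inputs, and Bellec (2018) and Peng (2026) for affine estimators. Our question concerns the other term, the risk of the oracle itself.

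The closest results deal with equal weights. Zhang, Duchi and Wainwright (2015) obtain the pooled rate by averaging undersmoothed estimates, which are individually suboptimal. Szabó and van Zanten (2019) show that averaging locally optimal Gaussian posteriors loses that rate. Derumigny and Schmidt-Hieber (2023) prove, for Sobolev balls in Gaussian white noise, that any estimator with variance of the minimax order has worst-case squared bias of at least that order. This rules out a gain from averaging.

A bound on the bias does not settle the case of data dependent weights. Such weights can be large and of both signs, and they can use the random differences between the inputs to cancel their common bias. Our examples do exactly this, and our lower bound measures how far it can go. Breiman (1996) argued that averaging over resamples helps most for unstable procedures. The results below give a minimax form of a similar principle for linear aggregation. We are not aware of an earlier lower bound for arbitrary weights and nonlinear inputs in this problem.

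Section 2 states the results. Section 3 constructs inputs that attain the lower bound, and Section 4 treats linear smoothers. Section 5 contains our conclusions. The lower bound, Theorem 2.1, is proved in the Appendix.

## 2. Linear aggregation of a common rule

2.1. **The aggregates and their risks.** Let $\|\cdot\|$ be the Euclidean norm and $\|v\|_n^2=\|v\|^2/n$. Fix subspaces $U_1\subset\dots\subset U_n=\mathbb R^n$ with $\dim U_k=k$, and let $\Pi_k$ be the orthogonal projection onto $U_k$. For fixed $\alpha>1/2$ and $A>0$, put
$$\Theta=\{f:\ \|f-\Pi_kf\|_n\le Ak^{-\alpha}\ \text{ for }1\le k\le n\}.$$
Remark 3 below relates this class to the generalized Lipschitz balls used by BOA.

A *rule* is a deterministic map $\Psi:\mathbb R^n\to\mathbb R^n$. Fix $B>0$. We call $\Psi$ *rate optimal* if
$$\sup_{f\in\Theta}E\|\Psi(f+\varepsilon)-f\|_n^2\le Bn^{-\beta},$$
or equivalently $\sup_{f\in\Theta}E\|\Psi(f+\varepsilon)-f\|^2\le Bd$. Let $\mathcal S_L$ be the set of rate optimal rules that satisfy $\|\Psi(y)-\Psi(y')\|\le L\|y-y'\|$ for all $y,y'$. Rules may depend on $n,M,\alpha$ and $A$.

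The inputs are $\hat f_m=\Psi(Y^{(m)})$. If $P_m$ is the projection onto the span of $\{\hat f_j:j\ne m\}$, the aggregate of BOA is
$$\hat f=\frac1M\sum_{m=1}^MP_mY^{(m)}.$$
We consider its risk and the risk of the oracle:
$$\mathcal R_M(\Psi)=\sup_{f\in\Theta}E\|\hat f-f\|_n^2,\qquad 
\mathcal O_M(\Psi)=\sup_{f\in\Theta}E\min_{\lambda\in\mathbb R^M}\Big\|\sum_{m=1}^M\lambda_m\hat f_m-f\Big\|_n^2 .$$
The minimum is inside the expectation. Hence $\mathcal O_M(\Psi)$ is a lower bound for the worst-case risk of every linear aggregate, including $\hat f$.

Below, $c$ and $C$ denote positive constants that depend at most on $\alpha,A,B$. The phrase "large $n$" refers to a threshold with the same dependence.

2.2. **A lower bound for all weights.** The following theorem is our main result.

**Theorem 2.1.** *There are $c_0,c>0$ such that the following holds for large $n$. If $1\le M\le c_0d$ and $1\le L\le c_0\sqrt d/\log(2M)$, then every $\Psi\in\mathcal S_L$ satisfies*
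$$\mathcal O_M(\Psi)\ge c\,\{n(1+ML^2/d)\}^{-\beta}.$$

*Remark 1.* Many standard rules have bounded $L$. Least squares with a fixed convex penalty or constraint has $L=1$. Blockwise positive-part James–Stein shrinkage has $L\le2$. Whenever such a rule is rate optimal, no linear combination of as many as $c_0d$ independent copies has a better worst-case rate than one copy. For these inputs the rate in Corollary 2.2 of BOA cannot be improved by any method of choosing the weights.

*Remark 2.* It is essential that the rule be the same for all signals. Let $D\ge \lceil d\rceil$ be of order $(nM)^{1/(2\alpha+1)}$, and let $\delta=\sqrt{d/D}$. The two linear rules $\Pi_{\lceil d\rceil}\pm\delta(\Pi_D-\Pi_{\lceil d\rceil})$ are rate optimal for a suitable $B$. Apply each to half of the signals, and let $\bar f_\pm$ be the two averages. Then
$$(\bar f_++\bar f_-)/2+(\bar f_+-\bar f_-)/(2\delta)$$
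has mean $\Pi_Df$ and total variance $O(D/M)$, so it attains the pooled rate. This is a version of the classical device of combining two smoothers to remove bias (Schucany and Sommers, 1977).

*Remark 3.* Take $U_k$ to consist of the cosine polynomials of degree less than $k$, evaluated at the Fourier frequencies. A trigonometric polynomial $p$ of degree $N$ satisfies $\|p\|_n\le C(1+N/n)^{1/2}\|p\|_{L_2}$. Summing over dyadic blocks and using $\alpha>1/2$, we see that $\Theta$ contains the restrictions of the continuous, even, periodic functions in the generalized Lipschitz ball $\mathcal D_{\alpha,2}(cA)$.

Conversely, our lower bounds use only elements of $\Theta\cap U_N$ with $N=o(n)$. On such $U_N$ the empirical and $L_2$ norms are equivalent. These elements therefore belong to $\mathcal D_{\alpha,2}(CA)$, by the inverse theorem of trigonometric approximation (DeVore and Lorentz, 1993, Chapter 7). All the rates in this paper thus hold for the periodic generalized Lipschitz balls.

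2.3. **Optimal rates of convergence.** The next theorem shows that the bound is attained by the aggregate of BOA, and that the restriction on $M$ in Theorem 2.1 is necessary.

**Theorem 2.2.** *There are constants $B_0,C_1,C$, depending only on $\alpha$ and $A$, such that the following holds for large $n$, $B\ge B_0$, $2\le L\le\sqrt d$ and $2\le M\le n^{1/(2\alpha)}$.*

(*a*) *Some $\Psi\in\mathcal S_L$ satisfies $\mathcal R_M(\Psi)\le C(nM_*)^{-\beta}$, where*
$$M_*=\begin{cases}1+ML^2/d,& M<C_1d,\\ M,& M\ge C_1d.\end{cases}$$

(*b*) *There is a rule $\Psi\in\mathcal S_L$, whose construction depends only on $n$ and $L$, that satisfies $\mathcal R_M(\Psi)\le C(\log n)^3(nM_*)^{-\beta}$. Here $M_*$ is defined with $C_1d\log n$ in place of $C_1d$.*

With $L=2$, the rule in (*b*) is minimax adaptive for one signal. Once $M\ge C_1d\log n$, its aggregate adapts to the pooled rate up to a logarithmic factor.

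**Corollary 2.3.** *Let $B\ge B_0$, $L\ge2$ and $2\le M\le n^{1/(2\alpha)}$, with $n$ large. The infima over $\Psi\in\mathcal S_L$ of $\mathcal O_M(\Psi)$ and of $\mathcal R_M(\Psi)$ are both of order*
$$\begin{cases}\{n(1+ML^2/d)\}^{-\beta}&\text{if }M\le c_0d\ \text{ and }\ L\le c_0\sqrt d/\log(2M),\\ (nM)^{-\beta}&\text{if }M\ge C_1d\ \text{ or }\ L\ge\sqrt d.\end{cases}$$

*Proof:* The first line follows from Theorems 2.1 and 2.2(*a*). The upper bound in the second line follows from Theorem 2.2(*a*), applied with $\min(L,\sqrt d)$.

The lower bound in the second line is the usual minimax bound, valid for all estimators. The class $\Theta$ contains a cube of dimension $D\asymp(nM)^{1/(2\alpha+1)}$ and side $cM^{-1/2}$, and the Fisher information in (1.1) is $M$ times the identity. The van Trees inequality (Gill and Levit, 1995) then bounds the worst-case risk below by $cD/(nM)$. ■

In particular, for $L=2$ the best risk stays of order $n^{-\beta}$ up to $M=c_0d$. It then falls by the polynomial factor $d^{\beta}$ while $M$ grows by only a constant factor. Linear rules have no such jump.

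**Theorem 2.4.** *Let $2\le M\le n^{1/(2\alpha)}$, with $n$ large. Every rate optimal linear rule, whatever its operator norm, satisfies $\mathcal O_M(\Psi)\ge c(d+M)^{-2\alpha}$. If $B$ is large enough in terms of $\alpha$ and $A$, some rate optimal linear rule satisfies $\mathcal R_M(\Psi)\le C(d+M)^{-2\alpha}$.*

## 3. Inputs that attain the bound

We use two standard properties of the errors. Their density is log-concave, so it satisfies a Poincaré inequality (Bobkov, 1999). This inequality tensorizes and implies exponential concentration (Ledoux, 2001). Thus, with absolute constants,
$$\operatorname{Var}F(\varepsilon)\le CE\|\nabla F(\varepsilon)\|^2,\qquad P\{|F(\varepsilon)-EF(\varepsilon)|\ge t\}\le Ce^{-ct/L}. \tag{3.1}$$
The first bound holds for locally Lipschitz real functions $F$, and the second for $L$-Lipschitz ones.

3.1. **Reduction to the span of the inputs.** The remainder $\sigma^2(M-1)/n$ in the oracle inequality of BOA can exceed the rates we need. The following variant suffices.

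**Lemma 3.1.** *If $V$ is the span of $\hat f_1,\dots,\hat f_{M-1}$, then $E\|\hat f-f\|^2\le2E\operatorname{dist}^2(f,V)+4\sigma^2$.*

*Proof:* We have
$$\hat f-f=\frac1M\sum_mP_m\varepsilon^{(m)}-\frac1M\sum_m(I-P_m)f.$$
By convexity and exchangeability, the second average has mean square at most $E\operatorname{dist}^2(f,V)$. Also $E\|P_m\varepsilon^{(m)}\|^2\le\sigma^2(M-1)$.

For $l\ne m$, let $Q$ project onto the span of the inputs other than $\hat f_l$ and $\hat f_m$. Then $P_m=Q+Q'$ and $P_l=Q+Q''$, where $Q'$ and $Q''$ are projections of rank at most one that are orthogonal to $Q$. They are independent of $\varepsilon^{(m)}$ and $\varepsilon^{(l)}$, respectively, and $Q$ is independent of both errors. Hence
$$E\langle P_m\varepsilon^{(m)},P_l\varepsilon^{(l)}\rangle=E\langle Q'\varepsilon^{(m)},Q''\varepsilon^{(l)}\rangle\le\sigma^2$$
by the Cauchy–Schwarz inequality. The first average therefore has mean square at most $2\sigma^2$. ■

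3.2. **The construction.** We start from block soft thresholding and restore, for some values of the data, a small fraction of what it removes.

Put $U_k=\mathbb R^n$ for $k>n$. Decompose $\mathbb R^n$ into the orthogonal blocks $H_0=U_1$ and $H_\ell=U_{2^\ell}\ominus U_{2^{\ell-1}}$, $\ell\ge1$. Let $R(y)$ be obtained by projecting the component of $y$ in each $H_\ell$ onto the ball of radius $3\sigma2^{\ell/2}$. Let $\Phi(y)=y-R(y)$. Since $R$ is the projection onto a convex set, both $R$ and $\Phi$ are 1-Lipschitz. If $D$ is a power of two, then $\|\Pi_DR(y)\|\le6\sqrt D$.

Let $d_1$ be the smallest power of two that is at least $\max(1,A^2/\sigma^2)\,d$. For $f\in\Theta$ we have $\|f-\Pi_{d_1}f\|^2\le A^2d\le\sigma^2d_1$. On a block with $2^\ell>d_1$, the component of $\Phi(Y)$ therefore has norm at most $(\|\varepsilon_{H_\ell}\|-2\sigma2^{\ell/2})_+$. Here $\varepsilon_{H_\ell}$ is the component of the error, and $E\|\varepsilon_{H_\ell}\|\le\sigma2^{\ell/2}$. By (3.1),
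$$P\{\Phi(Y)\notin U_{d_1}\}+E\|(I-\Pi_{d_1})\Phi(Y)\|^2\le Ce^{-c\sqrt d}. \tag{3.2}$$
Moreover $\|\Pi_{d_1}(\Phi(Y)-f)\|\le\|\Pi_{d_1}\varepsilon\|+6\sqrt{d_1}$. It follows that $E\|\Phi(Y)-f\|^2\le Cd$ and, by (3.1) again, that $E\|\Phi(Y)-f\|^4\le Cd^2$.

Let $D_1,\dots,D_J$ be powers of two. Divide $\mathbb R/\mathbb Z$ into $J+1$ equal arcs $I_0,\dots,I_J$. Let $\zeta_i$ equal one on the middle third of $I_i$, vanish outside $I_i$, and be linear in between. With $y_1$ denoting the first coordinate of $y$, define
$$\Psi(y)=\Phi(y)+\sum_{i=1}^J\delta_i\,\zeta_i(y_1)\,\Pi_{D_i}R(y),\qquad \delta_i=\frac{L}{80J\sqrt{D_i}}. \tag{3.3}$$
At most one summand is nonzero at any point, and each $\zeta_i$ is $6J$-Lipschitz. The sum thus has Lipschitz constant at most $\max_i\delta_i(1+36J\sqrt{D_i})\le L/2$, and its norm is at most $L\le\sqrt d$. Consequently $\Psi\in\mathcal S_L$ for $B\ge B_0$, and
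$$\sup_{f\in\Theta}E\|\Psi(Y)-f\|^4\le Cd^2. \tag{3.4}$$

3.3. **Proof of Theorem 2.2.** Let $D$ be the smallest power of two that is at least $\max\{d_1,(nM_*)^{1/(2\alpha+1)}\}$. Since $1\le M_*\le2M\le2n^{1/(2\alpha)}$, we have $D=o(n)$ and
$$n(nM_*)^{-\beta}\asymp nD^{-2\alpha}\asymp D/M_*\ge c. \tag{3.5}$$
For part (*a*), take $J=2$ and $(D_1,D_2)=(d_1,D)$. For part (*b*), let the $D_i$ be all the powers of two up to $n$. In either case there are indices $p,q$ with $D_p=d_1$ and $D_q=D$. By Lemma 3.1 and (3.5), it suffices to prove
$$E\operatorname{dist}^2(f,V)\le CJ^3D/M_*\qquad\text{for }f\in\Theta. \tag{3.6}$$

Let $G_i$ be the set of $m\le M-1$ such that $|\varepsilon_1^{(m)}|\le1$ and $Y_1^{(m)}$ lies, modulo one, in the middle third of $I_i$. The indices belong to $G_i$ independently, each with probability at least $c/J$. Hence, for some $c_1>0$, the event
$$\Omega=\{\min(|G_0|,|G_p|,|G_q|)\ge c_1M/J\}$$
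has probability at least $1-3e^{-cM/J}$. Since $\operatorname{dist}(f,V)\le\|\hat f_1-f\|$, the bound (3.4) shows that the complement of $\Omega$ contributes at most $Cde^{-cM/J}\le CJD/M_*$ to (3.6).

For a 1-Lipschitz map $F$, let $\bar F_i$ be the average of $F(Y^{(m)})$ over $m\in G_i$. For $i\in\{0,q\}$,
$$E\big[\|\bar F_i-EF(Y)\|^2\,1_\Omega\big]\le C\Big(1+\frac JM\,E\|F(Y)-EF(Y)\|^2\Big). \tag{3.7}$$
To see this, condition on the first coordinates of all the signals. For $m\in G_i$, replace $\varepsilon_1^{(m)}$ by a fresh independent error. This changes $\bar F_i$ by $O(1)$ in mean square, and turns it into an average of independent copies of $F(Y)$.

*Case 1: $M$ is below the threshold in the definition of $M_*$.* Then $M\le CJd$. If $ML^2\le d$, a single input gives (3.6). Otherwise $M_*\asymp ML^2/d$. The inputs indexed by $G_0$ equal $\Phi(Y^{(m)})$, and those indexed by $G_q$ equal $(\Phi+\delta_q\Pi_DR)(Y^{(m)})$. So $V$ contains
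$$x=\bar\Phi_0+\delta_q^{-1}(\bar\Phi_q-\bar\Phi_0)+\Pi_D\bar R_q .$$
Notice that $E\Phi(Y)+\Pi_DER(Y)=\Pi_Df+(I-\Pi_D)E\Phi(Y)$. We apply (3.7) to $\Phi$ and to $\Pi_DR$, and use (3.2), to get
$$E\big[\|x-f\|^21_\Omega\big]\le C\Big\{nD^{-2\alpha}+1+\frac{JD}M+\frac{J^2D}{L^2}\Big(1+\frac{Jd}M\Big)\Big\}\le\frac{CJ^3D}{M_*}.$$

*Case 2: $M$ is at or above the threshold.* Choose $C_1$ so large that $|G_p|\ge d_1$ on $\Omega$. By (3.2) and (3.4), at a cost of $O(1)$ in (3.6) we may also assume that $\Phi(Y^{(m)})\in U_{d_1}$ for every $m$.

Since $0<\delta_p\le1$, the map $u\mapsto u-(1-\delta_p)R(u)$ of $U_{d_1}$ has a Lipschitz inverse. The images of the vectors $\Pi_{d_1}Y^{(m)}$ under this map are therefore independent and have densities on $U_{d_1}$. Almost surely, any $d_1$ of them span $U_{d_1}$. For $m\in G_p$ these images are the inputs themselves, so $V\supset U_{d_1}$.

It follows that $V$ contains every $\Phi(Y^{(m)})$. For $m\in G_q$ it then contains $\Pi_DR(Y^{(m)})$, and hence $\Pi_DY^{(m)}$. Applying (3.7) to $F=\Pi_D$ gives the bound $C(nD^{-2\alpha}+1+JD/M)$, which proves (3.6). ■

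## 4. Linear smoothers

*Proof of Theorem 2.4.* Let $\Psi(y)=Sy$ be rate optimal, and let $\phi$ be a unit vector in $U_1$. All multiples of $\phi$ lie in $\Theta$, so $S\phi=\phi$. The risk at $f=0$ gives $\sigma^2\|S\|_F^2\le Bd$, where $\|\cdot\|_F$ is the Frobenius norm. Put $D=\lceil K(d+M)\rceil$ for a large constant $K$, and define $\tau$ by $D\tau^2=A^2nD^{-2\alpha}$.

If $\operatorname{rank}S\le M$, take $f\in U_D$ orthogonal to the range of $S$, with $\|f\|^2=D\tau^2$. This $f$ lies in $\Theta$ and proves the lower bound.

Suppose that $\operatorname{rank}S>M$, and let $V_0$ be the span of $S\varepsilon^{(1)},\dots,S\varepsilon^{(M)}$. Then $\phi\notin V_0$ almost surely. Let $h$ have independent random coefficients $\pm\tau$ in an orthonormal basis of $U_D$, and let $f=t\phi+h\in\Theta$. The inputs lie in $V_0+\mathbb R\,Sf$, and as $t\to\infty$,
$$\operatorname{dist}(f,V_0+\mathbb R\,Sf)=\operatorname{dist}\big((I-S)h,\ V_0+\mathbb R(\phi+Sh/t)\big)\longrightarrow\|Q(I-S)h\|.$$
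Here $Q$ projects onto the orthogonal complement of $V_0+\mathbb R\phi$, and is independent of $h$. By Fatou's lemma,
$$n\mathcal O_M(\Psi)\ge\tau^2E\|Q(I-S)\Pi_D\|_F^2\ge\tau^2\big(\sqrt{D-M-1}-\|S\|_F\big)^2\ge D\tau^2/4$$
when $K$ is large. This is the lower bound.

For the upper bound, take $S=\Pi_{\lceil d\rceil}$ if $M-1\le\lceil d\rceil$. Otherwise take
$$S=\Pi_{\lceil d\rceil}+M^{-1/2}(\Pi_{M-1}-\Pi_{\lceil d\rceil}).$$
Both rules are rate optimal. In the second case $M-1$ inputs span $U_{M-1}$ almost surely. Lemma 3.1 gives the result in both cases, since $1/n\le M^{-2\alpha}$. ■

## 5. Conclusion

When one stable, rate optimal rule is applied to fewer than $c_0d$ signals, the single-signal rate obtained by BOA is the best that any linear aggregate can achieve. Three changes each allow a faster rate: a less stable rule, an ensemble of more than $C_1d$ signals, or the use of two different rules. Corollary 2.3 gives the exact gain from the first two, and shows that the least squares weights of BOA realize it. The rules (3.3) are designed to prove this sharpness. If the periodograms themselves are available, smoothing their mean is a simpler way to reach the pooled rate.

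Some cases remain open. For $M\le c_0d$ and $c_0\sqrt d/\log(2M)<L<\sqrt d$, Theorem 2.2 and the pooled minimax bound determine the rate only up to a factor $(\log 2M)^{2\beta}$. We have located the jump in $M$ only up to a constant factor. We do not know whether adaptation requires a logarithmic loss. Finally, Theorem 2.1 does not cover discontinuous or randomized rules, which include the data-splitting bandwidth selector used in the simulations of BOA.

## Appendix

The proof of Theorem 2.1 produces a vector that is orthogonal to all the inputs but not to $f$. The first lemma turns approximate orthogonality into exact orthogonality. It combines symmetrization by a second sample with the use of signed sums of biorthogonal vectors, a device familiar from Bourgain and Tzafriri (1987).

**Lemma A.1.** *Let $X_1,\dots,X_{2M}$ be i.i.d. square integrable random vectors, and let $f$ be fixed. Suppose that, with probability at least $3/4$, every $X_j$ is at distance at least $\rho>0$ from the span of $f$ and the other $X_i$. Then, for every fixed $w\neq0$,*
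$$E\operatorname{dist}^2\big(f,\operatorname{span}(X_1,\dots,X_M)\big)\ge\frac{\langle w,f\rangle^2}{4\|w\|^2+64M\rho^{-2}E\langle w,X_1\rangle^2}.$$

*Proof:* Call the event in the statement $\Omega$. On $\Omega$, let $z_j$ be the residual of $X_j$ after projection onto the span of $f$ and the other $X_i$, divided by its squared norm. Then
$$\langle z_j,f\rangle=0,\qquad\langle z_j,X_i\rangle=1_{\{i=j\}},\qquad\|z_j\|\le1/\rho.$$
Put $a_j=\langle w,X_j\rangle$ and $b=\sum_{j=1}^M(a_jz_j-a_{M+j}z_{M+j})$.

Interchanging $X_j$ and $X_{M+j}$ preserves the joint law and the event $\Omega$. It reverses the sign of the $j$-th summand of $b$ and leaves the others unchanged. All cross terms therefore vanish in expectation, and
$$E[\|b\|^21_\Omega]\le4M\rho^{-2}Ea_1^2.$$
By Markov's inequality, with probability at least $1/2$ the event $\Omega$ occurs and $\|b\|^2\le16M\rho^{-2}Ea_1^2$.

The vector $w-b$ is orthogonal to $X_1,\dots,X_M$, and $\langle w-b,f\rangle=\langle w,f\rangle$. The squared distance is thus at least $\langle w,f\rangle^2/(2\|w\|^2+2\|b\|^2)$. ■

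We next recall the second order Stein identity (Bellec and Zhang, 2021). For a standard Gaussian vector $z$ and a Lipschitz vector field $G$,
$$E(\langle z,G\rangle-\operatorname{div}G)^2=E\|G\|^2+E\operatorname{tr}\{(\nabla G)^2\}.$$
Consequently, if $\Pi$ is a projection of rank $k$, $z\sim N(0,s^2\Pi)$ and $G$ is $L$-Lipschitz, then
$$E\{\langle z,G(z)\rangle-s^2\operatorname{tr}(\Pi\nabla G(z))\}^2\le s^2E\|G(z)\|^2+s^4kL^2. \tag{A.1}$$
We apply this to Gaussian priors on $f$.

For the errors, write $W_i=e^{\varepsilon_i-\gamma}$ and let $\psi=(W_i-1)_{i\le n}$ be the score. It has mean zero and identity covariance. Integration by parts gives $E[\psi_iF(\varepsilon)]=E[\partial_iF(\varepsilon)]$. The next lemma bounds the fluctuation of the degrees of freedom of a rule. Bellec and Zhang (2021) give a Gaussian counterpart.

**Lemma A.2.** *If $\Psi$ is $L$-Lipschitz and $\Pi$ is a projection of rank $D$, then $\operatorname{Var}\operatorname{tr}\{\Pi\nabla\Psi(f+\varepsilon)\}\le CDL^2$ for every $f$.*

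*Proof:* By mollification and dominated convergence, we may assume that $\Psi$ is smooth with bounded derivatives. Let $G(\varepsilon)=\Pi\{\Psi(f+\varepsilon)-E\Psi(f+\varepsilon)\}$, so that the trace in question is $\operatorname{div}G$. We have $\|\nabla G\|_F^2\le DL^2$, and hence $E\|G\|^2\le CDL^2$ by (3.1).

Integration by parts with $F=W_iG_i^2$ gives $EW_i^2G_i^2=2EW_iG_i(G_i+\partial_iG_i)$. By the Cauchy–Schwarz inequality,
$$\sum_iEW_i^2G_i^2\le4\sum_iE(G_i+\partial_iG_i)^2\le CDL^2.$$
Integrating by parts twice, and using $2W_i\le1+W_i^2$, we obtain
$$E(\langle\psi,G\rangle-\operatorname{div}G)^2=\sum_iEW_iG_i^2+E\operatorname{tr}\{(\nabla G)^2\}\le CDL^2 .$$
Finally, the gradient of $\langle\psi,G\rangle$ is $(\nabla\Psi)^\top\Pi\psi+(W_iG_i)_{i\le n}$, and $E\|\Pi\psi\|^2=D$. So (3.1) gives $\operatorname{Var}\langle\psi,G\rangle\le CDL^2$. The last two bounds prove the lemma. ■

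**Proof of Theorem 2.1.** Write $M_e=1+ML^2/d$. Let $\mu=\mu(f)$ and $\Sigma=\Sigma(f)$ be the mean and covariance matrix of $\Psi(f+\varepsilon)$. The map $\mu$ is $L$-Lipschitz, and for any projection $\Pi$,
$$\operatorname{tr}(\Pi\nabla\mu)=E\langle\Pi\psi,\Psi(f+\varepsilon)-\mu\rangle. \tag{A.2}$$
We choose a small constant $\eta\le1$, then a large constant $K\geq1$, then a small $c_0$, and finally take $n$ large.

*Step 1. A prior with two scales.* Let $k=\lfloor\eta d\rfloor$ and $D=\lceil K(nM_e)^{1/(2\alpha+1)}\rceil$. Since $1\le M_e\le2d$ and $\alpha>1/2$, we have $Kd\le D=o(n)$. Let $\Pi_H=\Pi_{2D}-\Pi_D$, and let $\phi$ be a unit vector in $U_1$. Draw
$$f=\sqrt n\,\phi+g+h,\qquad g\sim N(0,s^2\Pi_k),\quad h\sim N(0,\tau^2\Pi_H),$$
with $g$ and $h$ independent and
$$ks^2=\tfrac14A^2nk^{-2\alpha},\qquad r^2:=D\tau^2=\tfrac14A^2n(2D)^{-2\alpha}.$$
The component $g$ will force the inputs to be noisy in many directions. The component $h$ is the part that the aggregate will miss. For large $n$,
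$$1\le r^2\le A^2d,\qquad\tau^2\le A^2/M_e,\qquad r^2\asymp n(nM_e)^{-\beta}. \tag{A.3}$$
The first inequality holds because $M_e\le 2d$ gives $r^2\ge cd^{1/(2\alpha+1)}$.

Except with prior probability $Ce^{-ck}$,
$$\|g\|^2\le2ks^2,\qquad r^2/2\le\|h\|^2\le2r^2. \tag{A.4}$$
These inequalities imply $f\in\Theta$. For any $f$, the error $\|\Psi(f+\varepsilon)-f\|$ exceeds its value at $\sqrt n\phi\in\Theta$ by at most $(L+1)\|g+h\|$. The exceptional event therefore contributes $o(1)$ to the average squared error. Writing $\mathbf E$ for expectation under the prior, we conclude that
$$\mathbf E\{\|\mu-f\|^2+\operatorname{tr}\Sigma\}\le2Bd. \tag{A.5}$$

*Step 2. Choice of $f$.* We establish three further properties, each with prior probability at least $9/10$.

First apply (A.1) to $\mu-f$, which is a $2L$-Lipschitz function of $g$. With (A.5) and the Cauchy–Schwarz inequality, this gives
$$\mathbf E|\operatorname{tr}(\Pi_k\nabla\mu)-k|\le\frac{2\sqrt{2Bdk}}{s}+2L\sqrt k\le\frac{2\sqrt{8B}\,\eta^\alpha}{A}\,k+2L\sqrt k .$$
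We choose $\eta$, and later $c_0$, so that the right side is at most $k/20$. With probability at least $9/10$,
$$\operatorname{tr}(\Pi_k\nabla\mu)\ge k/2. \tag{A.6}$$

Next apply (A.1) to $\Pi_H\mu$ as a function of $h$. By (A.2), $\{\operatorname{tr}(\Pi_H\nabla\mu)\}^2\le D\operatorname{tr}\Sigma$. By (A.3) and (A.5), $\mathbf E\|\Pi_H\mu\|^2\le Cd$. Using $L^2\le d$ and $r\ge1$, we get
$$\mathbf E\langle h,\mu\rangle^2\le C(\tau^4Dd+\tau^2d)\le Cr^4d/D\le Cr^4/K,$$
where $C$ does not depend on $K$. For large $K$, with probability at least $9/10$,
$$|\langle h,\mu\rangle|\le r^2/8. \tag{A.7}$$

Finally, let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $G=\Psi(f+\varepsilon)-\Psi(f+\varepsilon')$. Given $f$, we have
$$E\langle h,G\rangle^2=2h^\top\Sigma h,\qquad E\|G\|^2=2\operatorname{tr}\Sigma,\qquad E\{\operatorname{tr}(\Pi_H\nabla_fG)\}^2\le CDL^2,$$
the last by Lemma A.2. Apply (A.1) to $G$ as a $2L$-Lipschitz function of $h$, conditionally on $g,\varepsilon,\varepsilon'$, and then average. This yields $\mathbf E\,h^\top\Sigma h\le C(\tau^4DL^2+\tau^2d)$. After increasing $C$, with probability at least $9/10$,
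$$h^\top\Sigma h\le C(\tau^4DL^2+\tau^2d). \tag{A.8}$$

We now fix one $f\in\Theta$ that satisfies (A.4) and (A.6)–(A.8). For this $f$ we have $\|\mu-f\|^2+\operatorname{tr}\Sigma\le Bd$.

*Step 3. Each input is far from the span of the others.* Let $X=\Psi(f+\varepsilon)$, and let $P$ be any fixed projection of rank at most $2M$. In (A.2), split $X-\mu$ into $(I-P)(X-\mu)$ and $P(X-\mu)$. Since $E\|\Pi_k\psi\|^2=k$ and $E\|P\Pi_k\psi\|^2\le2M$, (A.6) gives
$$k/2\le\sqrt k\,\{E\|(I-P)(X-\mu)\|^2\}^{1/2}+\sqrt{2MBd}.$$
For small $c_0$ the last term is at most $k/4$. Therefore
$$E\|(I-P)X\|^2\ge E\|(I-P)(X-\mu)\|^2\ge k/16.$$

The norm $\|(I-P)X\|$ is an $L$-Lipschitz function of $\varepsilon$. By (3.1) its variance is at most $CL^2$, so its mean is at least $\sqrt k/5$ for small $c_0$. By (3.1) again,
$$P\{\|(I-P)X\|<\sqrt k/10\}\le Ce^{-c\sqrt k/L}\le\frac1{8M},$$
where we used $L\le c_0\sqrt d/\log(2M)$.

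Take $2M$ independent copies of $X$. Apply this bound to each copy conditionally on the others, with $P$ the projection onto the span of $f$ and those other copies. A union bound verifies the hypothesis of Lemma A.1 with $\rho=\sqrt k/10$.

*Step 4. The test vector.* Both $\langle\phi,f\rangle$ and $\langle\phi,\mu\rangle$ equal $\sqrt n+O(\sqrt d)$. Put
$$w=h-a\phi,\qquad a=\langle h,\mu\rangle/\langle\phi,\mu\rangle,$$
so that $\langle w,\mu\rangle=0$. For large $n$, (A.7) gives $|a|\le r^2/(4\sqrt n)$ and $|a\langle\phi,f\rangle|\le r^2/4$. Since $\langle h,f\rangle=\|h\|^2$, it follows from (A.3) and (A.4) that
$$\langle w,f\rangle\ge r^2/4,\qquad\|w\|^2\le3r^2.$$
By (3.1), $\phi^\top\Sigma\phi\le CL^2$. Also $a^2\le r^4/D=\tau^4D$. Together with (A.8), these bounds give
$$E\langle w,X\rangle^2=w^\top\Sigma w\le C(\tau^4DL^2+\tau^2d)=Cr^2(\tau^2L^2+d/D).$$
Lemma A.1 now yields
$$n\,\mathcal O_M(\Psi)\ge\frac{c\,r^2}{1+\tau^2ML^2/d+M/D}.$$
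The denominator is bounded by a constant, because $\tau^2\le A^2/M_e$ and $M\le D$. The theorem follows from the last relation in (A.3). ■
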